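# CORRELATED POLICIES FROM SHORT SEEDS: ROBUSTNESS TO ONE EFFICIENT INSIDER UNDER LWE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A global random variable has been proposed as a way to make a cooperative team robust while keeping execution decentralized. This can fail when the adversary is a teammate, because a teammate sees the variable. We prove a version that withstands such an insider, assuming learning with errors (LWE) with subexponential modulus-to-noise ratio.

Each agent receives one private seed before the game, and all agents see the state and a fresh public variable at each step. Without communicating, the team executes a correlated policy so that any single polynomial-time insider, whose identity is unknown, achieves only what it could achieve against a trusted mediator. The error is negligible for policies that are uniform, at each state, on an efficiently computable list of polynomially many joint actions. Every efficiently samplable policy with polynomially many actions per agent is covered after an inverse-polynomial change in total variation. For a given policy size and accuracy, the seed length is polylogarithmic in the horizon and the number of states.

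In cryptographic terms, we obtain pseudorandom correlation functions for every finite correlation with rational probabilities, secure against one corrupted party. To our knowledge, general constructions previously needed program obfuscation. Our main tool is homomorphic secret sharing over the symmetric group.

## 1 INTRODUCTION

In robust cooperative multi-agent reinforcement learning (MARL), a team must perform well although one of its members behaves adversarially. The paper *Robust Multi-Agent Reinforcement Learning Driven by Correlated Equilibrium* (Anonymous; RCE below) shows that correlated policies can be far better than independent ones in this setting. Its Proposition 3 implements a correlated policy by deterministic policies $\mu_i(s,z)$ of the state and a global variable. RCE concludes that a generator and a seed, distributed in advance, provide all the coordination that is needed.

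That proposition reproduces the distribution of the joint action, but not its secrecy. A mediator tells each agent only its own action, whereas an agent that knows $z$ can compute everyone's action. Since the adversary is itself an agent, this difference can cost the entire reward.

One repair is to draw a joint action in advance for every time and state, and give each agent its own components. This takes space proportional to the horizon times the number of states. The question behind RCE therefore remains: *can short seeds replace a mediator when the adversary holds one of the seeds?*

We answer it positively for one computationally bounded insider, under LWE. Our contributions are as follows.

- We show that a global variable alone can fail completely, and that short seeds can fail against an unbounded insider. We also show that additive correlations, which known LWE-based generators provide, cannot be locally converted into general ones (Section 3).
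- We construct short seeds that emulate a mediator for a class of *tabular* policies, with negligible error and any polynomial number of agents. Tabular policies approximate every efficiently samplable policy with polynomially many actions per agent (Section 4).
- We build homomorphic secret sharing whose shares combine in a permutation group. It runs a card-shuffling coupling under encryption (Section 5).

## 2 RELATED WORKS

**Correlation in teams.** Von Stengel & Koller (1997) introduced team-maxmin equilibria, and Basilico et al. (2016) bounded the loss from independent play. Cuff (2008) determined the rate of secret coordination that a team needs in a repeated game. Brice et al. (2026) study random sources shared by subsets of a team and hidden from the opponent. They note that a source seen by the opponent is useless. Sun & Wang (2026) study hidden insiders with a centralized team policy. Dodis et al. (2000) replace the mediator of a correlated equilibrium (Aumann, 1974) by a cryptographic conversation before play. Our agents exchange no messages.

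**Compressing correlated randomness.** Pseudorandom correlation generators and functions (Boyle et al., 2019; 2020) expand short private seeds into many correlated samples. We use their notion of security against a seed holder. The general constructions known to us fall into three groups. **1)** Linear correlations follow from pseudorandom functions (Gilboa & Ishai, 1999; Cramer et al., 2005). **2)** Additive correlations, in which the parties hold additive shares of a hidden sample, follow from homomorphic secret sharing and hence from LWE (Dodis et al., 2016; Boyle et al., 2019; 2020). **3)** General correlations follow from indistinguishability obfuscation (Halevi et al., 2016; Abram et al., 2022), which is not known to follow from LWE.

**Converting correlations.** Agarwal et al. (2022) and Khorasgani et al. (2022) proved strong limits on securely converting one correlation into another without communication. Ishai et al. (2023) study conversions that use one message.

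## 3 ROBUST MARL WITH AN INSIDER

### 3.1 Problem Statement

There are $n\ge2$ agents, each with at most $m$ actions, and the horizon is $H$. At step $t$ all agents know the public input $x_t=(t,s_t)$, encoded in $\ell$ bits. A correlated policy assigns to each input $x$ a distribution $\pi(\cdot\mid x)$ on joint actions. Its marginals are $\pi_i(\cdot\mid x)$.

One agent, fixed before the game and unknown to the others, is the *insider*. It sees the states, all past executed actions and everything given to that agent. It then chooses its own action freely. The environment receives both the prescribed and the chosen action, so the model includes the case where the chosen action takes effect only with probability $\varepsilon$.

We compare two forms of execution.

- **Mediated execution.** At each step a mediator draws $\mathbf a\sim\pi(\cdot\mid x_t)$ and privately tells agent $i$ the component $a_i$. Let $V_{\rm med}(\pi)$ be the least expected return over all insiders, with no computational restriction.
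- **Seeded execution.** Before the game, a trusted dealer gives agent $i$ a seed $k_i$. The centralized trainer can play this role. At step $t$ a fresh uniform global variable $z_t$ is shown to everyone, including the insider. Each honest agent plays a deterministic action $\mu_i(x_t,z_t,k_i)$.

Let $\lambda$ be a security parameter, taken sufficiently large. All size parameters, including $n,m,\ell,H$, are polynomially bounded in $\lambda$. The number of states may be exponential. *Efficient* means computable by polynomial-size randomized circuits. *Indistinguishable* means that every efficient test has advantage $\mathrm{negl}(\lambda)=\lambda^{-\omega(1)}$. Transitions and returns are efficient, and returns lie in $[0,1]$.

**Assumption (LWE; Regev, 2005).** For some constant $c>0$, decisional LWE in dimension $\nu$, with a power-of-two modulus $q\le2^{\nu^c}$ and the standard polynomially bounded Gaussian noise, is hard for circuits of size $\mathrm{poly}(\nu)$.

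### 3.2 Limits of Global Variables and Additive Shares

Let $\Gamma$ be a 3-regular bipartite graph with no cycle shorter than 8, such as the Tutte–Coxeter graph. The *edge game* has three left agents and three right agents, and is repeated $H$ times. Each agent names a vertex on its own side and may also guess one vertex on the other side. The team scores 1 in a step exactly when:

- at least two left agents name the same vertex $v$, and at least two right agents name the same vertex $w$;
- $vw$ is an edge; and
- nobody guesses $v$ or $w$.

The insider's chosen action always takes effect.

**Proposition 1.** *In the edge game, a mediator guarantees expected total score $2H/3$. For any seeded execution with seeds of total length $B$ bits, some insider holds the total score to at most $B$. If $B=0$ and the policies are efficient, this insider is efficient.*

*Proof.* The mediator draws a uniform edge, tells each agent its endpoint, and recommends no guesses. One insider cannot change a majority, and it guesses the other endpoint with probability at most $1/3$.

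In seeded execution, a left insider keeps the set of seed tuples consistent with the right agents' past actions. Each tuple predicts the next right majority vertex, if there is one. The insider guesses the vertex predicted most often. Whenever the team scores, at least half of the tuples are eliminated. The true tuple is never eliminated. ∎

Thus private seeds are needed, and short ones can work in general only against a bounded insider. The next result shows that additive shares do not supply the missing secrecy, even for this policy.

**Proposition 2.** *Let $U$ be uniform on a finite abelian group, let $J$ be independent of $U$, and put $W=U+J$. Let $\alpha$ and $\beta$ map the group to the left and right vertices of $\Gamma$. Write $N_v$ for the uniform distribution on the neighbors of $v$. Then at least one of*

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\beta(W)\mid U),N_{\alpha(U)}\big),\qquad \mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\alpha(U)\mid W),N_{\beta(W)}\big)$$

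*is at least $1/63$.*

The proof is in Appendix A.1. Product groups cover any number of additive samples, together with common coins ($J=0$) and private coins ($J$ uniform).

## 4 CORRELATED POLICIES FROM SHORT SEEDS

### 4.1 Tabular Policies

Write $[M]=\{1,\dots,M\}$, with $M\ge2$.

**Definition.** A policy $\pi$ is *$M$-tabular of size $Q$* if circuits of size $Q$, on input $x$, deterministically compute a list $c_i=(c_i(1),\dots,c_i(M))$ of actions for each agent and sample an $M\times n$ table $T$, such that:

1. column $i$ of $T$ is always a rearrangement of $c_i$;
2. a uniformly chosen row of the random table has law $\pi(\cdot\mid x)$.

The table is computed on demand for the current input. Nothing is stored per state.

A policy that is uniform on an efficiently computable list of $M$ joint actions, with repetitions allowed, is $M$-tabular. This includes every fixed finite distribution with rational probabilities. Random tables also cover policies with exponentially large support, such as a neural network driven by a latent variable.

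**Proposition 3.** *Suppose a circuit of size $Q$ samples $\pi$, and let $0<\delta<1$. Put*

$$M=\lceil 2n^2\delta^{-2}(\ell+m+\lambda+\ln n)\rceil .$$

*In time $\mathrm{poly}(Q,M)$ one can construct an $M$-tabular policy $\pi'$ such that, with probability at least $1-2^{-\lambda}$,*

$$\mathrm{TV}\big(\pi(\cdot\mid x),\pi'(\cdot\mid x)\big)\le\delta\quad\text{for every }x .$$

The proof is in Appendix A.2.

### 4.2 Main Results

**Theorem 1.** *Assume LWE, and let $\pi$ be $M$-tabular of size $Q$. There are a seed generator and deterministic policies $\mu_i(x,z,k_i)$, with $z\in[M]$, all running in time $\mathrm{poly}(\lambda,n,M,\ell,Q)$. The generator depends on $\pi$ only through these parameters. For every agent $i$:*

*(a) For every $x$ and $k_i$, if $z$ is uniform then $\mu_i(x,z,k_i)$ has law $\pi_i(\cdot\mid x)$.*

*(b) The following oracles are indistinguishable to a test that holds $k_i$ and makes adaptive queries $(x,z)$ with distinct values of $x$.*

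- ***Real:*** *return $(\mu_j(x,z,k_j))_{j\le n}$.*
- ***Ideal:*** *compute $a_i=\mu_i(x,z,k_i)$, and return a fresh sample of $\pi(\cdot\mid x)$ conditioned on its $i$-th component being $a_i$.*

The proof occupies Section 5. The input $x$ may itself contain a list of $M$ joint actions. One set of seeds then serves every such list, including lists chosen after the seeds are dealt.

**Theorem 2.** *Under the hypotheses of Theorem 1, for every efficient insider in seeded execution there is an efficient insider in mediated execution such that the two trajectories of states, actions and rewards are indistinguishable. In particular, the team's expected return against every efficient insider is at least*

$$V_{\rm med}(\pi)-\mathrm{negl}(\lambda).$$

*Proof.* Let the insider be agent $i$. The whole game can be run by a test that holds $k_i$, draws $z_t$, and queries $(x_t,z_t)$. The inputs are distinct because they contain $t$. By Theorem 1(b), we may use the ideal oracle.

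In the resulting game, condition on $k_i$ and on the past. By Theorem 1(a), the prescribed joint action $\mathbf a$ has law $\pi(\cdot\mid x_t)$. Given $\mathbf a$, the variable $z_t$ is uniform on

$$\{z\in[M]:\mu_i(x_t,z,k_i)=a_i\}.$$

A mediated insider can reproduce this experiment. It generates a seed $k_i$ for itself. On receiving $a_i$, it enumerates the displayed set, draws $z_t$ from it, and runs the seeded insider. ∎

**Corollary 1 (samplable policies).** *Assume LWE. Let $\pi$ be efficiently samplable and let $\delta$ be inverse polynomial. There is an efficient seeded execution with expected return at least $V_{\rm med}(\pi)-H\delta-\mathrm{negl}(\lambda)$ against every efficient insider. For the return $(1-\gamma)\sum_{t=0}^{H-1}\gamma^tr_t$ with $r_t\in[0,1]$, the term $H\delta$ can be replaced by $\delta/(1-\gamma)$.*

*Proof.* Apply Theorem 2 to the policy $\pi'$ of Proposition 3. Against any fixed insider, the mediated executions of $\pi$ and $\pi'$ can be coupled to agree through step $t$ except with probability $(t+1)\delta$. Both bounds follow. ∎

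**Corollary 2 (general-sum games).** *Under the hypotheses of Theorem 1, give each agent its own efficient return in $[0,1]$. If no unilateral deviation gains more than $\eta$ in mediated execution, then no efficient unilateral deviation gains more than $\eta+\mathrm{negl}(\lambda)$ in seeded execution.*

*Proof.* Apply Theorem 2 to the deviating agent and to the obedient agent. The simulation of an obedient agent is obedient. ∎

The fresh variable $z_t$ stops the insider from foreseeing its own recommendations and steering the state accordingly. When steering is impossible, seeds alone suffice.

**Corollary 3 (no global variable).** *Under the hypotheses of Theorem 1, add an independent common key $K'$ to all seeds and set $z=F'_{K'}(x)$, where $F'$ is a pseudorandom function into $[M]$.*

*(a) The result is a pseudorandom correlation function for $\pi$ against one corrupted party. That is, without any seed, outputs on distinct inputs are indistinguishable from independent samples of $\pi$. With one seed, the other outputs are indistinguishable from fresh conditional samples.*

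*(b) Suppose transitions do not depend on actions and the return is an average of stage rewards in $[0,1]$. Then the expected return against every efficient insider is at least $V_{\rm med}(\pi)-\mathrm{negl}(\lambda)$.*

*Proof.* The second claim of (a) is Theorem 1(b) for a test that chooses $K'$ itself. For the first, pass to the ideal oracle, replace $F'$ by a random function, and use Theorem 1(a).

For (b), let $\varphi_i(x,a_i)$ be the least expected stage reward that insider $i$ can cause when the other actions have law $\pi(\cdot\mid x,a_i)$. The mediated value against $i$ is the average over $t$ of $\mathbb E\,\varphi_i(x_t,a_i)$, with $a_i\sim\pi_i(\cdot\mid x_t)$.

With the ideal oracle, the expected reward at step $t$ is at least $\mathbb E\,\varphi_i(x_t,\mu_i(x_t,F'_{K'}(x_t),k_i))$. Here $(x_t,k_i)$ is independent of $K'$. For each fixed $x$, the value $F'_{K'}(x)$ is pseudorandom on a set of polynomial size, so it is negligibly far from uniform in total variation. Theorem 1(a) completes the proof. ∎

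## 5 CONSTRUCTION AND PROOFS

Think of $c_i$ as a deck of cards held by agent $i$. A hidden table specifies which cards of different agents belong together. We want the agents to shuffle their decks so that matching cards reach the same position, although no agent learns the matching. The global variable then selects a position.

Products of permutations denote composition.

**Theorem 3 (alignment).** *Assume LWE. Let a circuit $G$ of size $Q$ map a secret $K\in\{0,1\}^\lambda$ and an input $x\in\{0,1\}^\ell$ to permutations $g_1,\dots,g_n$ of $[M]$. In time $\mathrm{poly}(\lambda,n,M,\ell,Q)$, a dealer can turn $K$ into seeds $k_1,\dots,k_n$, and agent $i$ can deterministically compute a permutation $u_i$ from $(k_i,x)$. For every $K$:*

*(i) With probability at least $1-2^{-\lambda}$, simultaneously for all $x$,*

$$g_1^{-1}u_1=\dots=g_n^{-1}u_n.\tag{1}$$

*(ii) Each single seed is indistinguishable from a dummy seed whose law does not depend on $K$, even to a test that knows $K$.*

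*The dealer uses $G$ only through its size parameters. The agent's algorithm returns a permutation on every seed, including dummy seeds.*

For $n=2$ and $g_1=\mathrm{id}$, equation (1) says $u_2u_1^{-1}=g_2$. This is homomorphic secret sharing with reconstruction in the symmetric group.

### 5.1 A Coupling of Shuffles

We first describe the process without encryption. It is a version of the classical coupling of lazy transposition shuffles (Aldous, 1983).

Start with $u_i=\mathrm{id}$, and throughout write $e_i=g_i^{-1}u_i$. Let $\mathrm{dist}$ count the positions at which two permutations differ. Round $r$ uses an agent $j_r\in\{2,\dots,n\}$, a transposition $\tau_r$ and a bit $h_r$. Define the flag

$$b_r=\mathbf 1\big[\mathrm{dist}(e_1,e_{j_r}\tau_r)<\mathrm{dist}(e_1,e_{j_r})\big],\tag{2}$$

and update

$$u_{j_r}\leftarrow u_{j_r}\tau_r^{\,h_r\oplus b_r},\qquad u_i\leftarrow u_i\tau_r^{\,h_r}\quad(i\ne j_r).\tag{3}$$

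**Lemma 1.** *Fix $g_1,\dots,g_n$. Suppose each $(j_r,\tau_r)$ is uniform and independent of all earlier rounds. Whatever the bits $h_r$ are, (1) fails after $R$ rounds with probability at most $nM\exp(-R/(nM^2))$.*

*Proof.* Let $\Phi=\sum_{j\ge2}\mathrm{dist}(e_1,e_j)\le nM$. Multiplying two permutations on the right by the same permutation preserves their distance. So the common factor $\tau_r^{h_r}$ has no effect on $\Phi$. The round leaves $\Phi$ unchanged if $b_r=0$, and lowers it by at least one if $b_r=1$.

Suppose $e_1(p)\ne e_j(p)$, and put $p'=e_j^{-1}(e_1(p))$. Then $p'\ne p$, and the two permutations also differ at $p'$. Multiplying $e_j$ on the right by $(p\ p')$ repairs position $p$ and spoils no agreeing position.

Each transposition arises in this way from at most two positions. Hence at least $\Phi/2$ of the $(n-1)\binom M2$ pairs $(j,\tau)$ have flag 1. The conditional expectation of the next potential is therefore at most $\Phi(1-1/(nM^2))$. Iterate and apply Markov's inequality. ∎

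### 5.2 Running the Coupling under Encryption

We use the following published result.

**Fact (Gentry, Sahai & Waters, 2013).** *Assume LWE. For polynomially bounded $D$ and $\kappa$, there is a semantically secure encryption scheme for bit strings with the following properties. Its secret key is a vector $\mathsf{sk}\in\mathbb Z_q^N$, where $q$ is a power of two and $N,\log q\le\mathrm{poly}(\lambda,D,\kappa)$. A deterministic polynomial-time algorithm takes an encryption $E$ of a string $w$ and a Boolean circuit $C$ of depth at most $D$, and returns $d=\mathsf{Eval}(C,E)\in\mathbb Z_q^N$ with*

$$\langle d,\mathsf{sk}\rangle=C(w)\,q/2+\mathrm{err}\pmod q,\qquad|\mathrm{err}|\le2^{-\kappa}q.\tag{4}$$

Let $\mathrm{msb}$ denote the most significant bit of an element of $\mathbb Z_q$. Given vectors with $\sigma^1-\sigma^0=\mathsf{sk}$ and an independent uniform $\theta\in\mathbb Z_q$, put

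$$h^{0}=\mathrm{msb}(\langle d,\sigma^0\rangle+\theta),\qquad h^{1}=\mathrm{msb}(\langle d,\sigma^1\rangle+\theta).$$

Adding $q/2$ flips the most significant bit. Adding $\mathrm{err}$ changes it for at most $2|\mathrm{err}|$ residues. Therefore

$$\Pr[h^0\oplus h^1\ne C(w)]\le2^{1-\kappa}.\tag{5}$$

This is the rounding technique of Dodis et al. (2016).

Equation (5) supplies the two bits needed in (3). The difficulty is that each flag depends on the bits produced in earlier rounds. Repeating the earlier homomorphic evaluations inside a new one would multiply the cost in every round. We avoid this because the evaluated vectors $d$ are public, and all agents compute the same ones. A later circuit can treat them as constants and recover each earlier bit by one inner product.

Set

$$R=\lceil nM^2(\ell+\lambda+1+\ln(nM))\rceil,\qquad\kappa=\ell+\lambda+2+\lceil\log_2R\rceil .$$

> **Algorithm 1: Dealing the seeds**
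>
> For $r=1,\dots,R$:
> 1. Generate an independent key $\mathsf{sk}_r$. Draw $\sigma_r^0$ uniformly and set $\sigma_r^1=\sigma_r^0+\mathsf{sk}_r$.
> 2. Let $E_r$ encrypt $(K,\sigma_1^0,\dots,\sigma_{r-1}^0)$ under the $r$-th key.
> 3. Draw $j_r$, $\tau_r$ and $\theta_r$ independently and uniformly.
> 4. Give $(E_r,j_r,\tau_r,\theta_r)$ to everyone. Give $\sigma_r^1$ to agent $j_r$, and $\sigma_r^0$ to every other agent.

> **Algorithm 2: Agent $i$ on input $x$**
>
> Set $u_i=\mathrm{id}$. For $r=1,\dots,R$:
> 1. Build the circuit $C_r$ described below, and compute $d_r=\mathsf{Eval}(C_r,E_r)$.
> 2. With its own share $\sigma$ for round $r$, compute $h=\mathrm{msb}(\langle d_r,\sigma\rangle+\theta_r)$.
> 3. Set $u_i\leftarrow u_i\tau_r^{\,h}$.
>
> Return $u_i$.

The constants of $C_r$ are $x$, the pairs $(j_{r'},\tau_{r'})$ for $r'\le r$, and the pairs $(d_{r'},\theta_{r'})$ for $r'<r$. On input $(K,\sigma_1^0,\dots,\sigma_{r-1}^0)$, it computes $G(K,x)$ and the bits

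$$h_{r'}=\mathrm{msb}(\langle d_{r'},\sigma_{r'}^0\rangle+\theta_{r'}),\qquad r'<r.\tag{6}$$

It then replays $r-1$ rounds of (2)–(3) and outputs $b_r$. By induction, all agents build the same $C_r$ and obtain the same $d_r$.

*Proof of Theorem 3.*

**Efficiency.** Computing $G$ and replaying the rounds takes depth $D_0=\mathrm{poly}(Q,n,M,R)$, which does not depend on $N$ or $q$. The bits (6) can be computed in parallel in depth $O(\log^2(N\log q))$.

Choose $D=D_0+\lambda$. Then $N$ and $\log q$ are polynomial in $\lambda$, so the extra depth is $O(\log^2\lambda)\le\lambda$. Every $C_r$ thus has depth at most $D$ and polynomial size. Each agent performs $R$ evaluations and returns a product of transpositions.

**Correctness.** Fix $x$. Condition on all keys, shares and ciphertexts $E_r$. These are independent of the triples $(j_r,\tau_r,\theta_r)$.

Consider the process (2)–(3) driven by the bits (6). Its first $r-1$ rounds depend only on the first $r-1$ triples. Lemma 1 therefore applies, and this process fails to reach (1) with probability at most $2^{-\ell-\lambda-1}$.

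On the plaintext of $E_r$, the circuit $C_r$ outputs exactly the flag $b_r$ of this process. The vector $d_r$ does not depend on $\theta_r$. By (5), agent $j_r$ computes $h_r\oplus b_r$ except with probability $2^{1-\kappa}$. All other agents compute $h_r$.

So Algorithm 2 follows the process except with probability $R2^{1-\kappa}\le2^{-\ell-\lambda-1}$. A union bound over the $2^\ell$ inputs proves (i).

**Secrecy.** Fix an agent. Replace $E_R,E_{R-1},\dots,E_1$, in this order, by encryptions of zero strings of the same lengths.

Consider the replacement of $E_r$. All later ciphertexts already encrypt zeros, so none of them involves a share from round $r$. The agent holds exactly one of $\sigma_r^0,\sigma_r^1$, and either one alone is uniform and independent of $\mathsf{sk}_r$. The plaintext of $E_r$ is also independent of $\mathsf{sk}_r$.

A reduction can therefore generate the other rounds itself, use a uniform vector as the agent's share in round $r$, and insert a challenge ciphertext as $E_r$. Semantic security makes this replacement indistinguishable, even given $K$. After $R$ replacements the seed does not depend on $K$. This proves (ii). ∎

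### 5.3 From Alignment to Policies

Given a table $T$, choose permutations $g_1,\dots,g_n$ independently and uniformly subject to

$$c_i(g_i(\rho))=T(\rho,i)\qquad\text{for every row }\rho.\tag{7}$$

They exist because column $i$ is a rearrangement of $c_i$.

**Lemma 2.** *Fix $x$, an agent $i$ and a position $p\in[M]$. Row $g_i^{-1}(p)$ of $T$ has law $\pi(\cdot\mid x)$ conditioned on $a_i=c_i(p)$.*

*Proof.* Put $a=c_i(p)$. Every possible table has exactly $M\pi_i(a\mid x)$ rows whose $i$-th entry is $a$. Given $T$, the index $g_i^{-1}(p)$ is uniform among those rows. A joint action $\mathbf a$ with $a_i=a$ occupies $M\pi(\mathbf a\mid x)$ rows in expectation. It is therefore selected with probability $\pi(\mathbf a\mid x)/\pi_i(a\mid x)$. ∎

In particular, the ideal oracle is efficient. We sample uniform choices from bits with statistical error at most $2^{-\lambda}$, always preserving (7), and absorb this error into the negligible terms.

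*Proof of Theorem 1.* LWE implies a pseudorandom function $F$. Let $G(K,x)$ use the coins $F_K(x)$ to sample $T$ and then $g_1,\dots,g_n$. Draw $K$ uniformly, deal the seeds of Theorem 3, and define

$$\mu_i(x,z,k_i)=c_i(u_i(z)).$$

Since $u_i$ is a permutation and $c_i$ has empirical distribution $\pi_i(\cdot\mid x)$, part (a) holds.

For (b), change the real experiment in four steps.

1. Answer $(x,z)$ with row $g_i^{-1}(u_i(z))$ of $T$. By (1) and (7), all answers are unchanged except with probability $2^{-\lambda}$. The oracle now uses only $K$ and $k_i$.
2. Replace $k_i$ by a dummy seed, both for the test and inside the oracle. This is indistinguishable by Theorem 3(ii).
3. The key $K$ now occurs only in calls to $F_K$, so replace $F_K$ by a random function. Each query has a new $x$. Its table and permutations are therefore fresh, and independent of $p=u_i(z)$ and of the past. By Lemma 2, this is the ideal oracle for the dummy seed.
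4. Restore a real seed. The ideal oracle is efficient and uses only that seed, so Theorem 3(ii) applies again.

The last experiment is the ideal one. ∎

**Comparison with existing works.**

- The encryption scheme, the rounding step and the shuffle coupling are known. Encrypting earlier key material under later keys follows Gentry (2009). Evaluating a pseudorandom function on a shared key follows Boyle et al. (2019; 2020).
- The thought that many two-fold extensions can approximate a non-abelian one was suggested by work on weak containment for free groups (Bowen & Tucker-Drob, 2013). We use none of its theorems.
- To our knowledge, Theorem 3 and its use to generate arbitrary finite correlations are new. Each round shares a bit that depends on the earlier *shares*, which is how the construction escapes Proposition 2.
- Constructions from obfuscation also handle coalitions and exponentially large alphabets. Ours does not, but it needs only LWE.

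## 6 CONCLUSION AND DISCUSSIONS

Under LWE, short private seeds and a fresh public variable give a team the robustness of a mediator against one efficient insider, for every tabular policy. The team need not know who the insider is, and execution needs no communication.

The result concerns executing a given policy of a public input. It does not address learning that policy, and its polynomial costs are far too large for current practice.

Two questions remain open. The first is collusion: two agents holding opposite shares of some $\mathsf{sk}_r$ can decrypt $K$, so several cooperating insiders require a new idea. The second is whether arbitrary samplable policies can be implemented under LWE with negligible error, rather than inverse-polynomial error.

## REFERENCES

D. Abram, P. Scholl, S. Yakoubov. Distributed (correlation) samplers: how to remove a trusted dealer in one round. *EUROCRYPT*, 2022.

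P. Agarwal, V. Narayanan, S. Pathak, M. Prabhakaran, V. Prabhakaran, M. A. Rehan. Secure non-interactive reduction and spectral analysis of correlations. *EUROCRYPT*, 2022.

D. Aldous. Random walks on finite groups and rapidly mixing Markov chains. *Séminaire de Probabilités XVII*, 1983.

Anonymous. Robust multi-agent reinforcement learning driven by correlated equilibrium. Manuscript.

R. Aumann. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*, 1974.

N. Basilico, A. Celli, G. De Nittis, N. Gatti. Team-maxmin equilibrium: efficiency bounds and algorithms. arXiv:1611.06134, 2016.

L. Bowen, R. Tucker-Drob. On a co-induction question of Kechris. *Israel Journal of Mathematics*, 2013.

E. Boyle, G. Couteau, N. Gilboa, Y. Ishai, L. Kohl, P. Scholl. Efficient pseudorandom correlation generators: silent OT extension and more. *CRYPTO*, 2019.

E. Boyle, G. Couteau, N. Gilboa, Y. Ishai, L. Kohl, P. Scholl. Correlated pseudorandom functions from variable-density LPN. *FOCS*, 2020.

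L. Brice, T. Henzinger, K. S. Thejaswini. Dicey games: shared sources of randomness in distributed systems. arXiv:2601.18303, 2026.

R. Cramer, I. Damgård, Y. Ishai. Share conversion, pseudorandom secret-sharing and applications to secure computation. *TCC*, 2005.

P. Cuff. Communication requirements for generating correlated random variables. arXiv:0805.0065, 2008.

Y. Dodis, S. Halevi, T. Rabin. A cryptographic solution to a game theoretic problem. *CRYPTO*, 2000.

Y. Dodis, S. Halevi, R. Rothblum, D. Wichs. Spooky encryption and its applications. *CRYPTO*, 2016.

C. Gentry. Fully homomorphic encryption using ideal lattices. *STOC*, 2009.

C. Gentry, A. Sahai, B. Waters. Homomorphic encryption from learning with errors: conceptually-simpler, asymptotically-faster, attribute-based. *CRYPTO*, 2013.

N. Gilboa, Y. Ishai. Compressing cryptographic resources. *CRYPTO*, 1999.

S. Halevi, Y. Ishai, A. Jain, E. Kushilevitz, T. Rabin. Secure multiparty computation with general interaction patterns. *ITCS*, 2016.

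Y. Ishai, M. Kelkar, V. Narayanan, L. Zafar. One-message secure reductions: on the cost of converting correlations. IACR ePrint 2023/1225, 2023.

H. A. Khorasgani, H. Maji, H. Nguyen. Secure non-interactive simulation: feasibility and rate. *EUROCRYPT*, 2022.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *STOC*, 2005.

X. Sun, Y. Wang. Online security learning in cooperative multi-agent systems under hidden Byzantine attacks. arXiv:2608.06520, 2026.

B. von Stengel, D. Koller. Team-maxmin equilibria. *Games and Economic Behavior*, 1997.

## A APPENDIX

### A.1 Derivation of Proposition 2

Suppose both expectations are at most $\eta$. Let $J_1,J_2,J_3$ be independent copies of $J$, and consider

$$P=(U,\ U+J_1,\ U+J_1-J_2,\ U+J_1-J_2+J_3),$$

$$P'=(U,\ U+J_3,\ U+J_3-J_2,\ U+J_3-J_2+J_1).$$

The two sequences have the same endpoints. Each is a Markov chain with uniform marginals, whose steps alternate between the conditional laws of $W$ given $U$ and of $U$ given $W$.

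Apply $\alpha,\beta,\alpha,\beta$ to each sequence. Step by step, each image can be coupled with a simple random walk of length three on $\Gamma$, with failure probability at most $3\eta$. Such a walk is non-backtracking with probability $4/9$. Hence, with probability at least $4/9-6\eta$, the image of $P$ is a non-backtracking walk and the image of $P'$ is a walk.

On this event the images coincide, since otherwise their union would contain a cycle of length at most six. In particular, $\beta(U+J_1)=\beta(U+J_3)$.

Given $U$, these two vertices are independent, so they agree with probability at most $1/3+\eta$. Thus $4/9-6\eta\le1/3+\eta$, which gives $\eta\ge1/63$. ∎

### A.2 Derivation of Proposition 3

Draw $M$ strings of coins for the sampler once, and fix them. For each $x$, let $c_i$ list the $i$-th components of the resulting $M$ samples.

Apply Hoeffding's inequality, with a union bound over inputs, agents and subsets of actions. Every list $c_i$ has empirical distribution within $\delta/(2n)$ of $\pi_i(\cdot\mid x)$ in total variation, except with probability

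$$n2^{\ell+m}\exp\big(-M\delta^2/(2n^2)\big)\le2^{-\lambda}.$$

Assume this holds. To sample $T$, first draw $M$ fresh independent rows from $\pi(\cdot\mid x)$. By Cauchy–Schwarz, the expected total variation distance between the empirical distribution of column $i$ and $\pi_i(\cdot\mid x)$ is at most $\tfrac12\sqrt{m/M}\le\delta/(2n)$.

Now overwrite surplus entries of column $i$ until it is a rearrangement of $c_i$. The fraction overwritten equals the total variation distance between the two empirical distributions, so its expectation is at most $\delta/n$.

Let $\pi'(\cdot\mid x)$ be the law of a uniform row of the resulting table. Then $\pi'$ is $M$-tabular. That row had law $\pi(\cdot\mid x)$ before overwriting, and it is changed with probability at most $\delta$. ∎
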